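# Symmetry Is Necessary for Compact Disjunctive Chain Relaxations of Analytic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth nonconvex constraint with enough affine symmetry can be relaxed within error $\varepsilon$ by a chain of $O(\log \varepsilon^{-1})$ disjunctions, each choosing between two affine maps. We ask whether symmetry can be dispensed with if the chain may use a fixed number of extra coordinates and arbitrary maps, chosen anew for each $\varepsilon$. For compact pieces of real-analytic manifolds, it cannot. If the piece has an open part that is nowhere parametrized by exponential polynomials, then every such chain needs $\varepsilon^{-c}$ disjunctions, where $c>0$ depends on the piece and the number of coordinates. Conversely, such a parametrization yields chains of logarithmic length. We deduce a classification of algebraic curves, and polynomial lower bounds for the Gaussian, the logistic curve and the 4-norm conical surface. The bounds concern single chains without side constraints, not arbitrary mixed integer programs.

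**Key words:** Mixed integer programming, Disjunctive programming, Lifting, Lower bounds, Affine symmetry

## 1. Introduction

Covering a curved set with convex pieces of error $\varepsilon$ takes polynomially many pieces in $\varepsilon^{-1}$. For some sets, the union of the pieces still has a mixed integer linear programming (MILP) formulation of size $O(\log\varepsilon^{-1})$. Examples were given by Dong and Luo [6] and by Beach, Hildebrand and Huchette [3], following the convex construction of Ben-Tal and Nemirovski [4].

Gomez-Abejon and Hicks [10] trace these examples to affine symmetry. They enclose one small part of the set in a polytope and double it repeatedly, with one disjunction between two affine maps per doubling. Their construction covers quadratic, bilinear, conical, helical and exponential constraints.

It is natural to ask whether the symmetry is needed, or whether it is only a convenient way to find the maps. The symmetry certainly need not be visible. The graph of a quintic polynomial usually has none, but it is a projection of the symmetric curve $(t,t^2,\dots,t^5)$. Moreover, a relaxation only has to be approximately right. Its maps may depend on $\varepsilon$, may be singular, and may produce overlapping pieces in any order.

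Known results do not settle this question. The lower bounds in [10], like the midpoint argument of [13], count convex pieces, so they cannot exceed $O(\log\varepsilon^{-1})$ disjunctions. The closest rigidity theorems concern self-affine sets. Bandt and Kravchenko [2] showed that sufficiently smooth self-affine plane curves are parabolic or straight, and Feng and Käenmäki [9] determined the analytic curves that contain a nontrivial self-affine set. Those results require exact invariance under one fixed system of maps, with no extra coordinates. Our argument is also related in spirit to the recovery of groups from large grids [8] and from products of matrices [11].

Section 2 defines chains and states the main theorem: in every dimension, bounded-width chains of subpolynomial length exist only if the constraint is, on a dense open part of its interior, locally a projection of a symmetric one. Section 3 contains the proof. Section 4 applies it to specific constraints, and Section 5 lists what remains open.

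## 2. Chain Formulations

DEFINITION 1. A *chain* of *width* $w$ and *length* $\nu$ is a system

$$
\begin{cases}
x=g_0(y^{(0)})\\
y^{(j-1)}=g_{j,0}(y^{(j)})\quad\text{or}\quad y^{(j-1)}=g_{j,1}(y^{(j)}) & \forall j\in\{1,\dots,\nu\}\\
y^{(\nu)}\in P
\end{cases}\tag{1}
$$

where $g_0:\mathbb R^w\to\mathbb R^m$ and $g_{j,b}:\mathbb R^w\to\mathbb R^w$ are affine, and $P\subseteq\mathbb R^w$ is compact and convex.

Let $R$ be the set of feasible $x$. The chain is an *$\varepsilon$-relaxation* of $S$ if $S\subseteq R$ and every point of $R$ is within distance $\varepsilon$ of $S$. We write $\nu_w(S,\varepsilon)$ for the least length of such a chain of width $w$, or $\infty$ if there is none.

The general formulation of [10], with bijective maps and a polytope $P$, is a chain with $w=m$. Definition 1 also allows singular maps and extra coordinates, and it does not restrict the coefficients or the complexity of $P$.

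DEFINITION 2. An *exponential polynomial* in $t\in\mathbb R^d$ is a real linear combination of functions $t^\alpha e^{a\cdot t}\cos(b\cdot t)$ and $t^\alpha e^{a\cdot t}\sin(b\cdot t)$, or a vector or matrix with such entries.

Let $\Sigma\subseteq\mathbb R^m$ be an embedded real-analytic submanifold of dimension $d\ge1$. A point $x\in\Sigma$ is *symmetric* if some exponential polynomial $E:\mathbb R^d\to\mathbb R^m$ satisfies $E(0)=x$, $\operatorname{rank}DE(0)=d$, and $E(t)\in\Sigma$ for all $t$ near $0$.

To explain the name, note that the translates of the coordinates of $E$ span a finite-dimensional space. If $y(t)$ lists a basis of it, then

$$E(t)=Ly(t),\qquad y(t+a)=A(a)y(t)\tag{2}$$

for suitable matrices $L$ and $A(a)$. Thus near $x$, the manifold is a linear image of a set with the symmetry used in [10]. Part (a) below is the construction of [10] applied to (2).

THEOREM 1. *Let $S=f([0,1]^d)\subseteq\mathbb R^m$.*

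*(a) If $f$ is an exponential polynomial, then $\nu_w(S,\varepsilon)\le\frac d2\log_2\varepsilon^{-1}+O(1)$ for some $w$.*

*(b) If $f$ is analytic near $[0,1]^d$, $r\ge1$ and $w=2m+\binom{r+d}{d}$, then $\nu_w(S,\varepsilon)=O(\varepsilon^{-d/(r+1)})$.*

*Proof* (a) Write $f$ as in (2). For each $i\le d$ and $j\le h$, use a disjunction between the identity and $A(2^{-j}e_i)$. For a suitable constant $C$, the polytope

$$P=y(0)+Dy(0)[0,2^{-h}]^d+[-C4^{-h},C4^{-h}]^w$$

contains $y([0,2^{-h}]^d)$ and lies within $O(4^{-h})$ of it. The matrices $A(a)$ are bounded for $a\in[0,1]^d$, so these $dh$ disjunctions give error $O(4^{-h})$.

(b) Divide the cube into $O(\varepsilon^{-d/(r+1)})$ equal subcubes. Up to error $O(\varepsilon)$, the image of subcube $j$ is $T_j\,y([0,1]^d)$, where $y$ lists the monomials of degree at most $r$ and $T_j$ is a bounded matrix of Taylor coefficients.

Use the state $(y,x',e)$ and the output $x'+e$, with $e$ in a box of size $O(\varepsilon)$. Starting from $P$, generate $y$ by part (a) and set $x'=T_1y$. Then, for each $j>1$, either keep $x'$ or overwrite it with $T_jy$. □

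Our main result says that without symmetry, polynomial growth as in (b) is unavoidable.

THEOREM 2. *Let $S$ be a compact subset of an embedded real-analytic submanifold $\Sigma\subseteq\mathbb R^m$ of dimension $d\geq 1$. Suppose that $S$ contains a nonempty open subset $O$ of $\Sigma$ with no symmetric point. Then for every $w$ there is $c>0$ such that*

$$\nu_w(S,\varepsilon)\ge\varepsilon^{-c}$$

*for all sufficiently small $\varepsilon$.*

By Theorem 1(b), the exponent must depend on $w$. The two theorems together give a local characterization.

COROLLARY 1. *The following are equivalent.*

1. *$\Sigma$ has a symmetric point.*
2. *Some compact set with nonempty interior in $\Sigma$ has $\varepsilon$-relaxations by chains of bounded width and length $O(\log\varepsilon^{-1})$.*
3. *Some such set has $\varepsilon$-relaxations by chains of bounded width and length $\varepsilon^{-o(1)}$.*

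## 3. Lower Bounds

The outputs of a chain are products of matrices. We will show that in a short chain, many disjoint blocks of one product can be varied continuously while the output stays close to $\Sigma$. A limiting argument makes these variations exact. We begin by showing that exact variations force a symmetry.

### 3.1. Products of Matrices

LEMMA 1. *For every $w$ there is $k=k(w)$ with the following property. Let $M_1,\dots,M_k$ be $C^1$ curves of $w\times w$ matrices on open intervals, and let $N(s)=M_1(s_1)\cdots M_k(s_k)$. Then there are a point $s^\circ$, an index $i$ and an exponential polynomial $\gamma(t)$ such that*

$$\gamma(0)=N(s^\circ),\qquad \gamma'(0)=\partial_iN(s^\circ),$$

*and $\gamma(t)$ lies in the image of $N$ for all $t$ near $0$.*

*Proof* We use induction, with $k(0)=1$ and $k(w)=(k(w-1)+1)(w^2+2)$. The case $w=0$ is trivial. We may freeze variables, and the conclusion is preserved under multiplication by constant matrices on either side.

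Suppose first that $w^2+1$ consecutive curves are invertible everywhere. Freeze the others and renumber. Let $r_j$ be the maximum rank of the differential of $N_j=M_1\cdots M_j$, with $N_0=I$ and $r_0=0$. Since $r_j\le w^2$, some $j\le w^2+1$ has $r_j\le r_{j-1}$.

Choose $s^\circ$ at which the differential of $N_{j-1}$ has rank $r_{j-1}$. As $M_j$ is invertible, the differential of $N_j$ has constant rank $r_{j-1}$ near $s^\circ$. So $N_j$ maps a small neighborhood of $s^\circ$ onto a $C^1$ manifold $Y$ of that dimension. Its restriction to $s_j=s_j^\circ$ has the same rank, and therefore covers a neighborhood $Y'$ of $N_j(s^\circ)$ in $Y$.

Put $B=M_j(s_j^\circ)^{-1}M_j'(s_j^\circ)$. If $X=N_j(s)\in Y'$ with $s_j=s_j^\circ$, then $XB=\partial_jN_j(s)$ is tangent to $Y$ at $X$. By Peano's theorem, the equation $X'=XB$ has a local solution in $Y'$ starting at $N_j(s^\circ)$. By uniqueness in the ambient space, that solution is $N_j(s^\circ)e^{tB}$. Freezing the later factors gives $\gamma$.

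Otherwise, divide the indices into $k(w-1)+1$ consecutive windows of length $w^2+2$. Among the first $w^2+1$ curves of window $a$, one has a singular value. Freeze it there, and factor this matrix as $P_aQ_a$ through $\mathbb R^{w-1}$. Leave free the last variable of each window except the final window, and freeze all the rest. The products $Q_a(\cdots)P_{a+1}$ are $k(w-1)$ curves of matrices of order $w-1$, and the induction hypothesis applies. □

LEMMA 2. *Let $K=(d\,k(w))^d$, and let $\pi:\mathbb R^m\to\mathbb R^d$ be linear. Suppose that*

$$G(u_1,\dots,u_n)=A\,M_1(u_1)\cdots M_n(u_n)\,b$$

*takes values in $\Sigma$, where $A$ and $b$ are constant and each $M_i$ is a $C^1$ map from an open box to $w\times w$ matrices. Suppose that at some point $u^\circ$ there are $K$ disjoint sets of indices such that, for each set, the corresponding partial derivatives of $\pi G$ span $\mathbb R^d$. Then the image of $G$ contains a symmetric point.*

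*Proof* For an interval $J$ of indices, let $W(J)$ be the span of its partial derivatives of $\pi G$ at $u^\circ$. Put $q=d\,k(w)$. Call $J$ *rich* if it splits into $q$ consecutive intervals, each with span $W(J)$.

We claim that if $\dim W(J)\le r$, then deleting at most $q^r-1$ indices leaves a disjoint union of intervals that are rich or have span zero. This is clear if $W(J)=0$. Otherwise, scan $J$ from the left, closing an interval as soon as its span equals $W(J)$. If $q$ intervals are closed, then $J$ is rich. If not, delete the closing indices. At most $q$ intervals remain, each with smaller span. Induction bounds the number of deletions by $q-1+q(q^{r-1}-1)=q^r-1$.

Apply the claim to $\{1,\dots,n\}$. One of the $K$ sets survives, so there is a basis $v_1,\dots,v_d$ of $\mathbb R^d$ with each $v_l$ in the span of a rich interval. Assign to $v_l$ a run of $k(w)$ consecutive parts of that interval, with the $d$ runs disjoint.

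In each part of run $l$, restrict the variables to a line through $u^\circ$ along which $\pi G$ has derivative $v_l$ at $u^\circ$. Freeze all variables outside the runs. Each part is now a curve of matrices. Shrink the domains so that any choice of one parameter from each run gives a nonsingular Jacobian of $\pi G$ everywhere.

Replace run $l$ by the curve $\gamma_l(t_l)$ from Lemma 1. The resulting product $E(t_1,\dots,t_d)$ is an exponential polynomial. It lies in the image of $G$ for small $t$, and $D(\pi E)(0)$ is nonsingular. □

### 3.2. Subanalytic Sets

Here *subanalytic* means globally subanalytic. A *family* consists of the fibers of one subanalytic set, and a family of maps is a family of graphs. The class contains the semialgebraic sets and the restrictions of analytic functions to compact subanalytic sets. It is closed under Boolean operations and projections. We use the following standard facts.

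- **(F1)** [7] The members of a family can be partitioned into a bounded number of connected analytic manifolds, which again come from one family. A family of maps has a family of right inverses on their images. A subanalytic map on a subset of $\mathbb R^d$ is $C^1$ on an open subset of full measure in its domain.
- **(F2)** [5, 7] If $f,g$ are continuous and subanalytic on a compact set, and $f=0$ implies $g=0$, then $|g|\le C|f|^c$ for some $C,c>0$. A positive subanalytic function of $\eta\in(0,\eta_0)$ is bounded below by a power of $\eta$ near $0$.
- **(F3)** [14, Section 5] Each member of a family of subsets of $[-1,1]^a$ is the union of the images of a bounded number of $C^2$ maps on $(0,1)^a$. These maps, called *charts*, come from one family and have uniformly bounded derivatives up to order two. This is the Yomdin–Gromov parametrization theorem, with dummy variables added.

The first consequence lets us replace arbitrarily many approximate analytic equations by a bounded number of them.

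LEMMA 3. *Let $H,Q$ be compact subanalytic sets, and let $\Psi\ge0$ be analytic near $H\times Q$. There are $\ell$ and $c\in(0,1)$ such that the following holds for all small $\delta>0$. Every $\mathcal A\subseteq H$ has a subset $\mathcal A_0$ with fewer than $\ell$ elements such that, for $M\in Q$,*

$$\Psi(a,M)\le\delta\ \ \forall a\in\mathcal A_0\quad\Longrightarrow\quad\Psi(a,M)\le\delta^c\ \ \forall a\in\mathcal A.$$

*Proof* Call a sequence of pairs $(a_j,M_j)\in H\times Q$ a *staircase* if $\Psi(a_i,M_j)=0$ for $i<j$ and $\Psi(a_j,M_j)\ne0$ for all $j$.

We claim that for each family of subsets of $Q$, the staircases whose points $M_j$ lie in one member have bounded length. We use induction on the maximum dimension of the members, starting with empty sets. Subsequences of staircases are staircases, so by (F1) we may assume that the member is a connected analytic manifold $Y$. Since $\Psi(a_1,M_1)\ne0$, the set $Y\cap\{\Psi(a_1,\cdot)=0\}$ has smaller dimension. Such sets form a family, and this one contains $M_2,M_3,\dots$. This proves the claim.

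In particular, for some $\ell\geq 2$ there is no staircase of length $\ell$. By (F2), there are $C>0$ and $c\in(0,1)$ such that on $(H\times Q)^\ell$,

$$\min_j\Psi(a_j,M_j)\le C\Big(\max_{i<j}\Psi(a_i,M_j)\Big)^{2c}.$$

Build $\mathcal A_0$ greedily. If $\{a_1,\dots,a_{j-1}\}$ fails, choose $M_j\in Q$ and $a_j\in\mathcal A$ with $\Psi(a_i,M_j)\le\delta$ for $i<j$ and $\Psi(a_j,M_j)>\delta^c$. Making $\ell$ such choices would give $\delta^c<C\delta^{2c}$, which is false for small $\delta$. □

We also need a form of Yomdin's quantitative Sard theorem [15], whose proof we include. Let $J_G(u)$ be the largest absolute value of a $d\times d$ minor of $DG(u)$, or zero if there is none.

LEMMA 4. *For each family of $C^1$ maps $G:(0,1)^a\to\mathbb R^d$, there is $C$ such that $\operatorname{vol}G(\{J_G\le\eta\})\le C\eta$ for all members $G$ and all $\eta>0$.*

*Proof* Let $V$ be this image. By (F1), choose right inverses $\sigma:V\to\{J_G\le\eta\}$ in one family. Almost everywhere on $V$ we have $DG\,D\sigma=I$. The Cauchy–Binet formula gives $1\le\eta\sum_\beta|\det D\sigma_\beta|$, where $\sigma_\beta$ runs over the choices of $d$ coordinates of $\sigma$.

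By (F1), the fibers of $\sigma_\beta$ have a uniformly bounded number of isolated points. Its image lies in a unit cube, so the area formula bounds $\int_V|\det D\sigma_\beta|$ uniformly. Integrating the inequality proves the lemma. □

### 3.3. Proof of Theorem 2

Suppose the theorem fails. Then along some sequence $\varepsilon\to0$ there are $\varepsilon$-relaxations of fixed width and length $\nu\le\varepsilon^{-o(1)}$. All bounds below are uniform along this sequence. Call a quantity *negligible* if it is $O(\varepsilon^c)$ for some $c>0$.

Let $\Phi$ be the squared distance to $\Sigma$. Choose $\rho>0$ and a finite union $U$ of closed cubes containing the closed $3\rho$-neighborhood of $S$, such that $\Phi$ is analytic near $U$ and its zeros in $U$ lie in $\Sigma$. Let $T\subseteq O$ be the intersection of $\Sigma$ with a small closed ball centered in $O$. Choose a coordinate projection $\pi:\mathbb R^m\to\mathbb R^d$ with $\operatorname{vol}\pi(T)>0$.

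**Step 1: Bounding the coefficients.** Add a constant coordinate to make all maps linear. Let $Y_j$ be the compact set of feasible values of $y^{(j)}$. Choose a basis of its span, consisting of points of $Y_j$, with maximum absolute determinant. By Cramer's rule, all points of $Y_j$ have coordinates in $[-1,1]$ in this basis.

Any product of consecutive maps sends the basis vectors to feasible states, so its matrix has entries in $[-1,1]$. The output map sends basis vectors into $R$, so it is bounded too. Pad all matrices with zeros to a common width. We call this procedure *normalization*, and we keep writing $w$ for the current width.

**Step 2: Replacing $P$ by a point.** Cover $[-1,1]^w$ by a fixed number of small closed cubes $Q$. Let $R_Q$ be the feasible set when $P$ is replaced by $P\cap Q$. Since $T\subseteq R$, some $Q$ satisfies $\operatorname{vol}\pi(T\cap R_Q)\ge\mu$, for a constant $\mu>0$.

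Let $p_0,\dots,p_e$ be the vertices of a simplex of maximum volume in $P\cap Q$, measured in its affine hull. By Cramer's rule, $P\cap Q$ lies in

$$\Pi=\Big\{p_0+\sum_{i=1}^e\theta_i(p_i-p_0):|\theta_i|\le1\Big\}.$$

If the cubes are small enough, all images of $\Pi$ under the chain lie within $2\rho$ of $S$.

Shrinking $\Pi$ by the factor $\lambda=(w+1)^{-2}$ about the centroid of the simplex puts it inside the simplex. So every point in an image of $\Pi$ ends a segment in $U$ whose initial fraction $\lambda$ lies in $R$. If $\Phi$ vanishes on the initial fraction of a segment in $U$, it vanishes on the whole segment. Apply (F2) to the two corresponding maxima of $\Phi$, on the compact set of segments in $U$. It follows that $\Phi$ is negligible on all images of $\Pi$.

A grid of mesh $O(\varepsilon)$ in $\Pi$ can be generated from one point by $O(\log\varepsilon^{-1})$ disjunctions between the identity and a translation. Append these to the chain and normalize again. We still have $\nu\le\varepsilon^{-o(1)}$, and the outputs are now

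$$F(z)=L\,M_{1,z_1}\cdots M_{\nu,z_\nu}\,p,\qquad z\in\{0,1\}^\nu.\tag{3}$$

Every output is within $2\rho$ of $S$ and satisfies $\Phi\le\varepsilon_0$, where $\varepsilon_0>0$ is negligible. For a suitable constant $C_0$, let $\mathcal Z$ be the set of $z$ with $F(z)$ within $C_0\varepsilon$ of $T$. Then

$$\text{the $C_0\varepsilon$-neighborhood of }\pi F(\mathcal Z)\text{ has volume at least }\mu.\tag{4}$$

The width is now fixed. Take $K$ from Lemma 2 and put $n=dK$.

**Step 3: Enlarging the blocks.** For an interval $I\subseteq\{1,\dots,\nu\}$, let $M_I(z)$ be the corresponding block of the product (3), and let $\mathcal M_I$ be its set of values. We construct sets $Z_I$ with $\mathcal M_I\subseteq Z_I\subseteq[-1,1]^{w\times w}$ and two properties:

1. All the sets $Z_I$, for all $\varepsilon$, belong to one family, and $Z_I=\mathcal M_I$ when $|I|=1$.
2. If at most $n$ disjoint blocks of any product (3) are replaced by members of their sets $Z_I$, then the result lies in $U$ and has negligible $\Phi$.

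After at most $n$ replacements by matrices in $[-1,1]^{w\times w}$, the factors $(A,b)$ to the left and right of any replaced block lie in a fixed compact box $H$, by Step 1. Divide $[-1,1]^{w\times w}$ into finitely many closed cubes $Q$ such that $\operatorname{diam}(AQb)\le\rho/n$ for all $(A,b)\in H$. Put

$$H_Q=\{(A,b)\in H:AQb\subseteq U\}.$$

Apply Lemma 3 to $\Phi(AMb)$ on each $H_Q\times Q$, with common constants $\ell$ and $c$, and put $\varepsilon_{l+1}=\varepsilon_l^{\,c}$.

For $|I|>1$, a cube $Q$ meeting $\mathcal M_I$, and $0\le l<n$, define

$$\mathcal A_{I,Q,l}=\{(A,b)\in H_Q:\Phi(AMb)\le\varepsilon_l\ \ \forall M\in\mathcal M_I\cap Q\}.$$

Take the subset $\mathcal A_0$ given by Lemma 3 with $\delta=\varepsilon_l$, and set

$$Z_{I,Q,l}=\{M\in Q:\Phi(AMb)\le\varepsilon_l\ \ \forall(A,b)\in\mathcal A_0\},\qquad Z_I=\bigcup_{Q:\,Q\cap\mathcal M_I\neq\emptyset}\ \bigcap_{l<n}Z_{I,Q,l}.$$

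The set $Z_I$ contains $\mathcal M_I$ and is described by a bounded number of parameters. The same is true of $Z_I=\mathcal M_I$ when $|I|=1$, so property 1 holds.

For property 2, we show by induction on $l\le n$ that a product with at most $l$ replacements is within $2\rho+l\rho/n$ of $S$ and has $\Phi\le\varepsilon_l$. The case $l=0$ is Step 2. Replacing a block with $|I|=1$ only changes $z$, so we may ignore such blocks.

Write a product with $l+1$ replacements as $AMb$, where $M\in Z_{I,Q,l}$ is one of them. For every $M'\in\mathcal M_I\cap Q$, the product $AM'b$ has only $l$ replacements. By induction, $AQb$ lies within $2\rho+(l+1)\rho/n$ of $S$, and $(A,b)\in\mathcal A_{I,Q,l}$. Lemma 3 gives $\Phi(AMb)\le\varepsilon_{l+1}$. Since $\varepsilon_n$ is negligible, property 2 follows.

Cover each $Z_I$ by charts as in (F3), using constant charts when $|I|=1$.

**Step 4: Choosing a regular output.** Put $\kappa=4d^2K+1$ and $\eta=\nu^{-\kappa}/\log\varepsilon^{-1}$, where we may assume $\nu\ge1$. Then $\eta\to0$ and $\eta=\varepsilon^{o(1)}$.

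For every partition of $\{1,\dots,\nu\}$ into $h\le\kappa$ intervals, and every choice of one chart $\varphi_i$ for each interval, form the map

$$G(u)=\pi L\,\varphi_1(u_1)\cdots\varphi_h(u_h)\,p.$$

There are $O(\nu^\kappa)$ such maps. They have bounded derivatives and come from finitely many families.

Apply Lemma 4 to $G(u)+2C_0\varepsilon(2v-\mathbf 1)$, with $v\in(0,1)^d$. Its minors are at most $J_G(u)+O(\varepsilon)$. Hence the $C_0\varepsilon$-neighborhood of $G(\{J_G\le\eta\})$ has volume $O(\eta+\varepsilon)$. The total over all $G$ is $O(\nu^\kappa(\eta+\varepsilon))$, which tends to zero. By (4), some $z\in\mathcal Z$ therefore satisfies

$$G(u)=\pi F(z)\ \Longrightarrow\ J_G(u)>\eta\qquad\text{for all these maps }G.\tag{5}$$

**Step 5: Finding many disjoint blocks.** Fix this $z$. For each interval $I$, fix a chart $\varphi_I$ and a point $u_I$ with $\varphi_I(u_I)=M_I(z)$. Let $D_I$ be the derivative at $u_I$ of the map obtained from $\pi F(z)$ by replacing block $I$ with $\varphi_I$. Note that $D_I=0$ when $|I|=1$.

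Call a collection of at most $d$ disjoint intervals *spanning* if their matrices $D_I$, placed side by side, have a $d\times d$ minor exceeding $\eta$ in absolute value.

Let $X$ be any set of at most $2d^2K$ indices. Its elements and the gaps between them partition $\{1,\dots,\nu\}$ into at most $\kappa$ intervals. By (5), their matrices $D_I$ have a minor exceeding $\eta$. That minor uses at most $d$ intervals, and none of them is a singleton. Thus some spanning collection avoids $X$.

We now use the piercing theorem of Tardos and Kaiser [12], in the form proved by Alon [1]. It states that if a finite collection of unions of at most $d$ closed intervals has no $K+1$ pairwise disjoint members, then some set of at most $2d^2K$ points meets every member. For intervals with integer endpoints, these points can be taken to be integers. It follows that there are $K$ spanning collections with pairwise disjoint unions.

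Replace all their blocks in $F(z)$ by the corresponding charts. This gives a map

$$\widehat G(u)=A_0\,\varphi_1(u_1)\,A_1\cdots\varphi_h(u_h)\,A_h,\qquad h\le n,\tag{6}$$

whose constant factors $A_i$ obey a fixed bound, together with a point $u^\circ$. By property 2 and the choice of $z$, the following hold for a negligible $\delta$:

- The image of $\widehat G$ lies in $U\cap\{\Phi\le\delta\}$.
- The point $\widehat G(u^\circ)$ is within $\delta$ of $T$.
- There are $K$ disjoint sets of indices, each supplying a minor of $D(\pi\widehat G)(u^\circ)$ of absolute value at least $\eta$.

**Step 6: Removing the error.** For small $\eta>0$, let $\Delta(\eta)$ be the infimum of those $\delta\geq 0$ for which some map (6) and some point $u^\circ$ have these three properties. Here the charts range over our fixed family and the factors obey the fixed bound. This definition no longer involves the chain or its length, so $\Delta$ is subanalytic.

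If $\Delta$ were positive, (F2) would bound it below by a power of $\eta$. But Step 5 gives negligible values of $\Delta$ at points $\eta=\varepsilon^{o(1)}$ tending to zero. Hence $\Delta(\eta^*)=0$ for some $\eta^*>0$.

Take maps (6) with this fixed $\eta^*$ and with $\delta\to0$. Pass to a subsequence on which $h$ and the index sets are constant, and on which the factors and the points $u^\circ$ converge. By the bounds in (F3) and the Arzelà–Ascoli theorem, we may assume that the charts converge in $C^1$ on the closed cube.

The limit map takes values in $\Sigma$, sends $u^\circ$ into $T\subseteq O$, and retains the $K$ nonzero minors. Move $u^\circ$ slightly into the open cube if needed, and restrict to a small box whose image lies in $O$. Lemma 2 now gives a symmetric point of $O$, a contradiction. □

## 4. Specific Constraints

Exponential polynomials extend to entire functions, so classical complex analysis often decides whether symmetric points exist.

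### 4.1. Algebraic Curves

COROLLARY 2. *Let $S$ be a nondegenerate compact arc of a one-dimensional analytic submanifold, and suppose its Zariski closure $C\subseteq\mathbb C^m$ is a curve. If $C$ is rational and has at most two places at infinity, then $\nu_w(S,\varepsilon)=O(\log\varepsilon^{-1})$ for some $w$. Otherwise, for every $w$ there is $c>0$ with $\nu_w(S,\varepsilon)\ge\varepsilon^{-c}$ for all small $\varepsilon$.*

*Proof* The curve $C$ is irreducible and defined over $\mathbb R$, and $S$ lifts to a compact arc of real points of its normalization.

In the first case, the normalization is a projective line minus one real point, two real points, or a conjugate pair. The coordinates on $S$ are then polynomials in $t$, in $e^{\pm t}$, or in $\cos t$ and $\sin t$, respectively. Theorem 1(a) applies.

Conversely, a symmetric point in the interior of $S$ gives a nonconstant holomorphic map $\mathbb C\to C$, which lifts to the normalization. By Picard's theorem, the only smooth affine curves admitting such a map are $\mathbb C$ and $\mathbb C\setminus\{0\}$. In all other cases Theorem 2 applies. □

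Thus an algebraic curve has short chains of bounded width exactly when it is a polynomial image of a line, a hyperbola or a circle. For instance, $x_2=1/(1+x_1^2)$ has three places at infinity and needs polynomial length. So does $x_1^p+x_2^p=1$ for every integer $p\ge3$, since it has positive genus.

### 4.2. Conical and Transcendental Constraints

COROLLARY 3. *The lower bound of Theorem 2 holds for every compact piece with nonempty relative interior of the following sets:*

*(a) the conical surface $x_3=(x_1^p+x_2^p)^{1/p}$ with $x_1,x_2>0$, for each integer $p\ge4$;*

*(b) the logistic curve $x_2=1/(1+e^{-x_1})$;*

*(c) the Gaussian curve $x_2=\exp(-x_1^2)$.*

*Proof* Suppose $E$ parametrizes a neighborhood of a symmetric point. The identities below then hold for all complex arguments.

(a) We have $E_1^p+E_2^p=E_3^p$. On each complex line through $0$, the ratio $[E_1:E_2:E_3]$ extends to a holomorphic map into a compact curve of genus at least three. By Picard's theorem, this map is constant. Hence $DE(0)$ has rank at most one, a contradiction.

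(b) We have $E_2(1+e^{-E_1})=1$, so $E_1$ omits infinitely many values. By Picard's theorem, $E_1$ is constant, and so is $E_2$.

(c) We have $E_2=\exp(-E_1^2)$ and $|E_2(t)|\le Ce^{C|t|}$. By the Borel–Carathéodory inequality, $E_1^2$ is a polynomial of degree at most one. It has an entire square root, so it is constant, and hence so is $E$. □

Part (a) contrasts with the case $p=2$, which has logarithmic chains [10].

Part (c) also shows the limits of Theorem 2. The Gaussian is described by the two symmetric constraints $u=-x_1^2$ and $x_2=e^u$. On a compact interval, two chains sharing the variable $u$ therefore relax it with total length $O(\log\varepsilon^{-1})$. Linking two chains can thus be exponentially more compact than using a single chain of any fixed width.

## 5. Conclusion

For real-analytic constraints, the symmetry assumption behind the doubling construction is locally necessary, once projections are taken into account. Singular maps, overlapping pieces and maps tuned to the tolerance cannot replace it at any fixed width. The local alternatives are logarithmic length and polynomial length.

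Three questions remain open. Our proof does not give an explicit exponent $c$, and it does not determine how fast the width must grow if the length is to remain logarithmic. Finally, we do not know which analytic constraints can be relaxed by a bounded number of short chains linked through linear equations.
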